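# A Talagrand Inequality with the Exact Variance for Graph-Dependent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Ralaivola & Amini (2015) extended Talagrand's inequality to samples that have a dependency graph. Their variance term is the fractional chromatic number times a sum of individual variances, and it can exceed the variance of the empirical process by an arbitrary factor. We replace it by the largest variance of the process itself. The expectation term and the variance term lose only a factor $1+\varepsilon$, and the coefficient of the linear term depends only on $\varepsilon$ and the maximum degree. No condition is placed on the marginals or on the entropy of the class, and lower tails are covered as well. For identically distributed data we also give a version with numerical constants and nearly optimal dependence on the degree. As an application, we obtain fast rates for bipartite ranking with dependent items.

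## 1. Introduction

We study suprema of empirical processes whose observations are linked by a dependency graph. The usual approach colors the graph, applies an inequality for independent variables to each color, and adds up the results. It therefore treats the colors as if they were perfectly correlated. We show that the fluctuations are governed by the actual covariance of the process, including any cancellation between colors.

**Related Works.** Fractional coloring was used by Janson (2004) for sums and by Usunier et al. (2006) for Rademacher bounds. Ralaivola & Amini (2015) combined it with Bousquet's inequality to get a Talagrand inequality, which Shao & Wu (2025) extended to several tasks. For sums, Hölder's inequality improves Janson's constants (Pelekis et al., 2015; Batzaya et al., 2026). Whenever these bounds use variances, they use a chromatic multiple of the individual ones. The bounded difference inequalities surveyed by Zhang & Amini (2022) use no variance information. For Markov chains, Adamczak (2008) obtained a Talagrand inequality with the variance of a regeneration block, up to constant factors. A general graph offers no such blocks. We know of no earlier Talagrand inequality with the exact variance on general dependency graphs.

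**Contributions.** Our main result, Theorem 1, is such an inequality. Corollary 1 derives from it two-sided concentration for the fractional supremum studied by Ralaivola and Amini. The cost is a larger linear term, and Proposition 2 shows that this term must be at least proportional to the degree, even on bipartite graphs. Theorem 2 attains that order up to a logarithm for identically distributed data, at the price of a constant factor on the expectation.

**Organization of the paper.** Section 2 describes the gap we close, and Section 3 collects the tools. The inequalities are proved in Section 4 and applied to ranking in Section 5. Appendix A proves two auxiliary estimates.

## 2. Statement of the Problem

Let $X_1,\dots,X_N$ have dependency graph $G$, and let $\{(\mathcal C_j,\omega_j)\}_{j\in[J]}$ be a fractional cover of $G$ of weight $W$ (see Section 3.2). Call a tuple $f=(f_1,\dots,f_N)$ of measurable functions *admissible* if $|f_n|\le1$ and $\mathbb Ef_n(X_n)=0$ for all $n$. For a countable class $\mathcal F$ of admissible tuples, set

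$$S(f)=\sum_{n=1}^Nf_n(X_n),\qquad S_j(f)=\sum_{n\in\mathcal C_j}f_n(X_n),$$

$$S=\sup_{f\in\mathcal F}S(f),\qquad Z=\sum_j\omega_j\sup_{f\in\mathcal F}S_j(f).$$

Generalization bounds require control of $S$. Its majorant $Z$ has a mean that is bounded by fractional Rademacher complexities.

Theorem 4 of Ralaivola & Amini (2015), stated for $f_1=\dots=f_N$, implies that with probability at least $1-e^{-t}$,

$$S\le Z\le(1+\varepsilon)\mathbb EZ+\sqrt{2c\,\bar\sigma^2t}+c\Big(\frac13+\frac1\varepsilon\Big)Wt,\qquad \bar\sigma^2=W\sum_n\sup_{f\in\mathcal F}\mathbb Ef_n(X_n)^2, \tag{1}$$

where $c=25/16$. Using Hölder's inequality in their proof gives $c=1$. Our concern is the gap between $\bar\sigma^2$ and the *exact variance*

$$\sigma^2=\sup_{f\in\mathcal F}\sigma(f)^2,\qquad \sigma(f)^2=\operatorname{Var}S(f).$$

The triangle and Cauchy–Schwarz inequalities give $\sigma\le\bar\sigma$, and the ratio can be arbitrarily small.

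For example, let $X_n=(T_n,T_{n+1})$ on an even cycle, with the $T_n$ i.i.d. Take $f_n(X_n)=g(T_n)-(1-\theta)g(T_{n+1})$, where $0<\theta\le1$ and $g$ ranges over finitely many nonzero centered functions bounded by $1/2$. Then $\sigma^2\le\theta^2\bar\sigma^2/2$ and $\mathbb EZ=O(\sqrt N)$. For $1\ll t\ll N$, the upper $e^{-t}$-quantile of $S$ is $(1+o(1))\sigma\sqrt{2t}$. Bound (1) exceeds this by a factor of at least $1/\theta$, while Theorem 1 recovers it.

## 3. Notation and Background Results

### 3.1. Notation

We write $[N]=\{1,\dots,N\}$ and

$$d(f,g)^2=\sum_n\mathbb E(f_n-g_n)(X_n)^2 .$$

The relative entropy of a probability $Q$ with respect to $\mathbb P$ is $\mathrm{KL}(Q)$. We use the entropy inequality $\mathbb E_QY\le\mathrm{KL}(Q)+\log\mathbb Ee^Y$. If $dQ/d\mathbb P$ is proportional to $e^H$ and $|H|\le\bar H$, Jensen's inequality gives

$$\mathrm{KL}(Q)\le\log\mathbb Ee^{2H}-2\log\mathbb Ee^H\le2\log\mathbb Ee^{2\bar H}. \tag{2}$$

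### 3.2. Dependency Graph

**Definition 1.** A graph $G$ on $[N]$ is a *dependency graph* of $X_1,\dots,X_N$ if $(X_n)_{n\in A}$ and $(X_n)_{n\in B}$ are independent whenever $A$ and $B$ are disjoint and no edge joins them. A *fractional cover* consists of nonempty independent sets $\mathcal C_j$ and weights $\omega_j>0$ such that $\sum_{j:n\in\mathcal C_j}\omega_j=1$ for each $n$. Its weight is $W=\sum_j\omega_j$.

Let $I_n$ consist of $n$ and its neighbors. Throughout, $D$ is an integer such that

$$\max_n|I_n|\le D\quad\text{and}\quad W\le D.$$

For an optimal cover, the first condition implies the second.

Definition 1 is the standard one (Zhang & Amini, 2022). The proof of (1) needs less, namely mutual independence within independent sets, but that would not suffice here. To see this, match $n$ independent signs $\eta_i$ with $\zeta\eta_i$, where one independent sign $\zeta$ equals $1$ with probability $p$. Every independent set of this matching carries independent signs. The total sum has variance $4pn$, yet for large $n$ it exceeds $\sqrt n$ with probability at least $p/4$.

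### 3.3. Concentration and Covering Tools

**Independent variables.** Let $R$ be a supremum of sums of independent centered terms bounded by $2$ in absolute value, and let $v$ be the largest variance of these sums. Theorems 1.1(a) and 1.2(a) of Klein & Rio (2005), applied to $R/2$, imply

$$\log\mathbb Ee^{s(R-\mathbb ER)}\le s^2(4\mathbb ER+v),\qquad|s|\le1/8. \tag{3}$$

**Gaussian processes.** Let $(\Gamma_x)_{x\in T}$ be a finite centered Gaussian process with $L^2$ distance $d$. For any constants $m_x$, the maximum $U=\max_x(\Gamma_x+m_x)$ satisfies

$$\log\mathbb Ee^{s(U-\mathbb EU)}\le\frac{s^2}2\max_x\operatorname{Var}\Gamma_x,\qquad s\in\mathbb R \tag{4}$$

(Boucheron et al., 2013). The majorizing measure theorem (Talagrand, 2014) provides an absolute constant $L$ and sets $T_k\subseteq T$ with $|T_k|\le2^{2^k}$ such that

$$\max_{x\in T}\sum_{k\ge0}2^{k/2}d(x,T_k)\le L\,\mathbb E\max_{x\in T}\Gamma_x. \tag{5}$$

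The next two estimates are proved in Appendix A. The first concerns a single sum. The second is a one-sided Sudakov bound.

**Proposition 1.** *Let $b=1220\,D\log(4D)$. For every admissible $f$ and $|s|<1/b$,*

$$\Big|\log\mathbb Ee^{sS(f)}-\frac{s^2\sigma(f)^2}2\Big|\le\frac{s^2\sigma(f)^2}2\cdot\frac{b|s|}{1-b|s|}.$$

*In particular, $\mathbb P\big(S(f)>\sigma(f)\sqrt{2t}+bt\big)\le e^{-t}$ for all $t>0$.*

**Lemma 1.** *Suppose that the $X_n$ are independent, $\mathbb ES\le M$ and $h\ge2$. Every subset of $\mathcal F$ is covered by at most $e^h$ closed $d$-balls of radius $(21M+7h)/\sqrt h$ with centers in that subset.*

## 4. New Concentration Inequalities

A union bound based on Proposition 1 loses a constant factor on $\mathbb EZ$. To avoid this, we place a maximum of finitely many shifted sums between $S$ and $Z$, up to a small error. We then compare that maximum with its Gaussian counterpart at the level of Laplace transforms.

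### 4.1. Maxima of Shifted Sums

The comparison interpolates a smoothed maximum, as in Chatterjee (2005), Röllin (2013) and Chernozhukov et al. (2013). The errors in such arguments depend on the individual variances, which here may be far larger than $\sigma^2$. We therefore interpolate only the increments around a center $f^0$ and keep the center as an exponential weight.

**Lemma 2.** *Let $A,\tau\ge1$ and $\lambda>0$. Let $f^0,f^1,\dots,f^K$ be admissible and let $\sigma\ge0$ satisfy, for $0\le c\le K$,*

$$\log K\le A\tau,\qquad\lambda^2d(f^c,f^0)^2\le A\tau,\qquad\sigma(f^c)\le\sigma,\qquad\lambda^2\sigma^2\le A\tau.$$

*For real numbers $m_c$, let $U=\max_{c\in[K]}(S(f^c)+m_c)$. Define $\tilde U$ likewise from a centered Gaussian vector with the covariance of $(S(f^c))_c$. If $\lambda$ is small enough in terms of $A$ and $D$, then*

$$\lambda\,|\mathbb EU-\mathbb E\tilde U|=O(\lambda^{1/3}\tau), \tag{6}$$

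$$\log\mathbb Ee^{s(U-\mathbb EU)}\le s^2\sigma^2/2+O(\lambda^{1/3}\tau),\qquad|s|\le2\lambda. \tag{7}$$

*Here and in the proof, implicit constants depend only on $A$ and $D$.*

*Proof.* Fix $0<|s|\le2\lambda$ and put $\beta=\lambda^{2/3}$, so that $|s|\le\beta$ for small $\lambda$. Define $\xi_n\in\mathbb R^K$ by $\xi_{n,c}=(f^c_n-f^0_n)(X_n)$, and set

$$S_0=S(f^0),\qquad\Xi=\sum_n\xi_n,\qquad\bar\xi_n=\sum_{i\in I_n}\xi_i,\qquad\bar Y_n=\sum_{i\in I_n}f^0_i(X_i).$$

Let $\Sigma$ be the covariance of $\Xi$, and let $\Gamma\sim\mathcal N(0,\Sigma)$ be independent of the sample. The function $F(x)=\beta^{-1}\log\sum_ce^{\beta(x_c+m_c)}$ is $1$-Lipschitz for the sup norm, and

$$0\le F(x)-\max_c(x_c+m_c)\le A\tau/\beta. \tag{8}$$

*Step 1: local sums.* Define

$$V_c=\sum_n\xi_{n,c}\big(1-e^{-s\bar Y_n}\big),\qquad V_{cc'}=\sum_n\xi_{n,c}\bar\xi_{n,c'},\qquad V^*_{cc'}=\sum_n|\xi_{n,c}\bar\xi_{n,c'}|,$$

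and let $\mu_c=\mathbb EV_c$. We have $\mathbb EV_{cc'}=\Sigma_{cc'}$. The inequality $2|xy|\le x^2+y^2$ gives $\mathbb EV^*_{cc'}\le DA\tau/\lambda^2$.

Let $V$ be any of $V_c/\lambda$, $V_{cc'}$, $V^*_{cc'}$. Its $n$-th term is $O(|\xi_{n,c}|)$ and depends only on $(X_i)_{i\in I_n}$. A greedy coloring splits $[N]$ into at most $D^3$ sets within which graph distances are at least $4$. The terms indexed by one such set are independent. Hölder's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give

$$\log\mathbb Ee^{\pm\lambda(V-\mathbb EV)}=O\big(\lambda^2d(f^c,f^0)^2\big)=O(\tau).$$

There are at most $3K^2$ choices of $V$. By the entropy inequality, every $Q$ with $\mathrm{KL}(Q)=O(\tau)$ therefore satisfies

$$\mathbb E_Q\max_c|V_c-\mu_c|=O(\tau),\quad\mathbb E_Q\max_{c,c'}|V_{cc'}-\Sigma_{cc'}|=O\Big(\frac\tau\lambda\Big),\quad\mathbb E_Q\max_{c,c'}V^*_{cc'}=O\Big(\frac\tau{\lambda^2}\Big). \tag{9}$$

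*Step 2: interpolation.* For $u\in[0,1]$, let

$$\Theta_u=\mu+\sqrt u\,(\Xi-\mu)+\sqrt{1-u}\,\Gamma,\qquad\Phi(u)=s^{-1}\log\mathbb Ee^{s(S_0+F(\Theta_u))}.$$

Let $Q$ have density proportional to $e^{s(S_0+F(\Theta_u))}$. After subtracting the constant $sF((1-\sqrt u)\mu)$, the exponent is bounded in absolute value by

$$\bar H=2\lambda\big(|S_0|+\|\Xi\|_\infty+\|\Gamma\|_\infty\big).$$

Each of $S_0,\Xi_c,\Gamma_c$ has variance at most $4\sigma^2$. Hölder's inequality, Proposition 1 and a sum over $c$ thus give $\log\mathbb Ee^{2\bar H}=O(\tau)$. By (2), the estimates (9) apply to $Q$.

Write $p=\nabla F(\Theta_u)$, which is a probability vector. Put $a_{cc'}=\beta p_c\mathbf 1_{c=c'}+(s-\beta)p_cp_{c'}$, so that $\sum_{c,c'}|a_{cc'}|\le3\beta$. The function $w_c=e^{sF}\partial_cF$ satisfies $\partial_{c'}w_c=a_{cc'}e^{sF}$ at $\Theta_u$. Gaussian integration by parts gives, for $0<u<1$,

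$$2\Phi'(u)=\mathbb E_Q\Big[u^{-1/2}\sum_cp_c(\Xi_c-\mu_c)-\sum_{c,c'}a_{cc'}\Sigma_{cc'}\Big]. \tag{10}$$

Since $X_n$ is independent of the pair $\big(\Gamma,(X_i)_{i\notin I_n}\big)$,

$$\mathbb E\big[\xi_{n,c}\,e^{s(S_0-\bar Y_n)}\,w_c(\Theta_u-\sqrt u\,\bar\xi_n)\big]=0. \tag{11}$$

For $\|y\|_\infty\le2D$, Taylor's formula gives

$$\frac{w_c(\Theta_u-y)}{w_c(\Theta_u)}=e^{-\beta y_c}\Big(\sum_{c'}p_{c'}e^{-\beta y_{c'}}\Big)^{s/\beta-1}=1-\sum_{c'}\frac{a_{cc'}}{p_c}y_{c'}+O(\beta^2)\Big(|y_c|+\sum_{c'}p_{c'}|y_{c'}|\Big).$$

Insert this in (11) and sum over $n$ and $c$. In the linear term, the factor $e^{-s\bar Y_n}=1+O(\lambda)$ may be replaced by $1$, because the difference is absorbed by the remainder. We obtain

$$\mathbb E_Q\sum_cp_c\Xi_c=\mathbb E_Q\Big[\sum_cp_cV_c+\sqrt u\sum_{c,c'}a_{cc'}V_{cc'}\Big]+O(\beta^2\sqrt u)\,\mathbb E_Q\max_{c,c'}V^*_{cc'}.$$

With (9) and (10), this gives $|\Phi'(u)|=O(\tau/\sqrt u+\beta\tau/\lambda+\beta^2\tau/\lambda^2)$. Hence, uniformly in $s$,

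$$\lambda\,|\Phi(1)-\Phi(0)|=O(\lambda^{1/3}\tau). \tag{12}$$

As $s\to0$, we have $\mu\to0$, $\Phi(1)\to\mathbb EF(\Xi)$ and $\Phi(0)\to\mathbb EF(\Gamma)$. Thus (8) and (12) prove (6).

*Step 3: the shift $\mu$.* Let $Q_0$ have density proportional to $e^{sS_0}$. Again $\mathrm{KL}(Q_0)=O(\tau)$. The identity $\mathbb E[\xi_{n,c}e^{s(S_0-\bar Y_n)}]=0$ and (9) give

$$\mathbb E_{Q_0}\Xi_c=\mathbb E_{Q_0}V_c=\mu_c+O(\tau).$$

The convex function $\psi(x)=\log\mathbb Ee^{s(S_0+x\Xi_c)}$ has $\psi'(0)=s\,\mathbb E_{Q_0}\Xi_c$. Apply Proposition 1 to $(S_0+x\Xi_c)/3$. It shows that on $[-1,1]$, $\psi$ is within $O(\lambda\tau)$ of the quadratic $\frac{s^2}2\operatorname{Var}(S_0+x\Xi_c)$, whose second derivative is $O(\tau)$. By convexity, $\psi'(0)$ lies between the difference quotients at $x=\pm\sqrt\lambda$. Therefore

$$s\mu_c=s^2\operatorname{Cov}(S_0,\Xi_c)+O(\sqrt\lambda\,\tau).$$

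Extend $\Gamma$ to a centered Gaussian vector $(\Gamma_0,\Gamma)$ with the covariance of $(S_0,\Xi)$. Weighting by $e^{s\Gamma_0}$ shifts $\Gamma_c$ by $s\operatorname{Cov}(S_0,\Xi_c)$. Using Proposition 1 for $S_0$, we get

$$s\Phi(0)=\log\mathbb Ee^{sS_0}+\log\mathbb Ee^{sF(\Gamma+\mu)}=\log\mathbb Ee^{s(\Gamma_0+F(\Gamma))}+O(\sqrt\lambda\,\tau).$$

By (8) and (12), it follows that $\log\mathbb Ee^{sU}=\log\mathbb Ee^{s\tilde U}+O(\lambda^{1/3}\tau)$. Now (4) and (6) give (7). □

### 4.2. Concentration of Suprema

**Theorem 1 (Talagrand's inequality with the exact variance).** *For every $\varepsilon\in(0,1)$ and every $D$, there is a finite $b_\varepsilon(D)$, depending on nothing else, such that for $0\le\lambda\le1/b_\varepsilon(D)$,*

$$\max\Big\{\log\mathbb Ee^{\lambda(S-\mathbb EZ)},\ \log\mathbb Ee^{\lambda(\mathbb ES-Z)}\Big\}\le\varepsilon\lambda\,\mathbb EZ+(1+\varepsilon)\frac{\lambda^2\sigma^2}2. \tag{13}$$

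*Consequently, for every $t>0$, each of the following holds with probability at least $1-e^{-t}$:*

$$S\le(1+\varepsilon)\mathbb EZ+\sqrt{2(1+\varepsilon)\sigma^2t}+b_\varepsilon(D)\,t, \tag{14}$$

$$Z\ge\mathbb ES-\varepsilon\,\mathbb EZ-\sqrt{2(1+\varepsilon)\sigma^2t}-b_\varepsilon(D)\,t. \tag{15}$$

*Proof.* By bounded convergence, we may assume that $\mathcal F$ is finite. Let $\delta\in(0,1/4]$, to be chosen at the end, and set

$$q=\lceil1/\delta\rceil,\qquad A=484\,q^22^q,\qquad\tau=\lambda\,\mathbb EZ+\lambda^2\sigma^2.$$

We take $\lambda>0$ small enough in terms of $\delta$ and $D$ only. The letters $C,C_1$ denote constants that depend only on $D$.

If $\tau=0$, then $S=Z=0$ almost surely. Otherwise we may assume that $\tau\ge2/\delta$. Indeed, take $r$ independent copies of the sample, with the class $\mathcal F^r$, and merge the copies of each $\mathcal C_j$ into one color. This preserves $D$ and multiplies $\tau$ and both sides of (13) by $r$.

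*Step 1: localization.* Let $X'_1,\dots,X'_N$ be independent, with the same marginals as the sample. The two samples have the same law on each $\mathcal C_j$. Hence the expected supremum for $X'$ is at most $\mathbb EZ\le\tau/\lambda$. Apply Lemma 1 to $X'$ with $h=a\tau$ and $a\in\{\delta,A\}$. If $7A\lambda\le1$, every subset of $\mathcal F$ is covered by at most $e^{a\tau}$ balls of radius $22\sqrt{\tau/a}/\lambda$.

Take $a=\delta$ to cover $\mathcal F$. Fix one of the resulting balls $\mathcal B\subseteq\mathcal F$, with center $f^0$. Every $f\in\mathcal B$ satisfies $\lambda^2d(f,f^0)^2\le A\tau$. Then take $a=A$ to find $\mathcal N\subseteq\mathcal B$ with

$$\log|\mathcal N|\le A\tau,\qquad\max_{f\in\mathcal B}d(f,\mathcal N)\le\frac{\sqrt\tau}{\lambda q2^{q/2}}.$$

*Step 2: cells at several scales.* This step adapts the sparsification of Gaussian suprema by De et al. (2024). Apply (6) to $X'$ and the tuples $(f-f^0)/2$, $f\in\mathcal N$, with center $0$. It shows that a centered Gaussian process on $\mathcal N$ with distance $d$ has expected maximum at most $2\tau/\lambda$. Let $T_k\subseteq\mathcal N$ be the sets given by (5).

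Consider the $q$ integers $k$ with $\tau\le2^k<2^q\tau$. For every $f\in\mathcal B$, the sum over these integers satisfies

$$\sum_k2^{k/2}d(f,T_k)\le\frac{2L\tau}\lambda+q\,2^{q/2}\sqrt\tau\,d(f,\mathcal N)\le\frac{(2L+1)\tau}\lambda.$$

For at least one of them, therefore,

$$d(f,T_k)\le r_k:=(2L+1)\,\delta\tau\,2^{-k/2}/\lambda.$$

Index cells by the pairs $c=(k,f^c)$, with $k$ in this range and $f^c\in T_k$, and put $\mathcal F_c=\{f\in\mathcal B:d(f,f^c)\le r_k\}$. The cells cover $\mathcal B$, and there are at most $\exp(2^{q+1}\tau)\le e^{A\tau}$ of them. Define

$$R_c=\sum_j\omega_j\max_{f\in\mathcal F_c}S_j(f-f^c),\qquad m_c=\mathbb ER_c,$$

$$U=\max_c\big(S(f^c)+m_c\big),\qquad\mathcal E=\max_c|R_c-m_c|.$$

Since $S(f^c)+R_c=\sum_j\omega_j\max_{f\in\mathcal F_c}S_j(f)$, we have $m_c\le\mathbb EZ$ and

$$\max_{f\in\mathcal B}S(f)-\mathcal E\le U\le Z+\mathcal E. \tag{16}$$

*Step 3: the error $\mathcal E$.* By (3) and Hölder's inequality with weights $\omega_j/W$,

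$$\log\mathbb Ee^{s(R_c-m_c)}\le D^2s^2\big(4\tau/\lambda+r_k^2\big),\qquad|s|\le1/(8D).$$

Take $|s|=\lambda2^k/(\delta\tau)$, which is at most $\lambda2^q/\delta$ and so is allowed for small $\lambda$. Then $s^2r_k^2=(2L+1)^22^k$ and $4s^2\tau/\lambda\le(4\lambda2^q/\delta^2)2^k\le2^k$. The right side is thus at most $C_12^k$.

Put $x_c=\lambda|R_c-m_c|/\delta-(C_1+2)\tau$. Since $2^k/\tau\ge1$,

$$\mathbb Ee^{\max_cx_c}\le1+\sum_c\mathbb Ee^{2^kx_c/\tau}\le1+2\sum_{k\ge0}2^{2^k}e^{-2\cdot2^k}\le2.$$

It follows that

$$\log\mathbb Ee^{\lambda\mathcal E/\delta}\le C\tau. \tag{17}$$

*Step 4: conclusion.* Lemma 2 applies to $U$. Combine (7) and (17) by Hölder's inequality with exponents $1/(1-\delta)$ and $1/\delta$. For small $\lambda$, this gives

$$\log\mathbb Ee^{s(U-\mathbb EU)+\lambda\mathcal E}\le s^2\sigma^2/2+C\delta\tau,\qquad|s|\le\lambda. \tag{18}$$

Let $m^*$ be the largest value of $\mathbb EU$ over the balls $\mathcal B$. Use the left side of (16) and sum over the at most $e^{\delta\tau}$ balls:

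$$\log\mathbb Ee^{s(S-m^*)}\le s^2\sigma^2/2+C\delta\tau,\qquad0\le s\le\lambda. \tag{19}$$

Next use the right side of (16) for a ball that attains $m^*$, and take $s=-\lambda$ in (18):

$$\log\mathbb Ee^{\lambda(m^*-Z)}\le\lambda^2\sigma^2/2+C\delta\tau. \tag{20}$$

By (16), (17) and Jensen's inequality, $m^*\le\mathbb EZ+C\delta\tau/\lambda$. By (19) with $s=\sqrt\delta\,\lambda$ and Jensen's inequality, $\mathbb ES\le m^*+C\sqrt\delta\,\tau/\lambda$. Inserting these in (19) and (20) bounds the left side of (13) by $\lambda^2\sigma^2/2+C\sqrt\delta\,\tau$. Choosing $\delta$ with $C\sqrt\delta\le\varepsilon/2$ proves (13).

Finally, (14) and (15) follow from Markov's inequality with $1/\lambda=b_\varepsilon(D)+\sqrt{(1+\varepsilon)\sigma^2/(2t)}$. □

The variable $Z$ is itself a supremum, so it concentrates according to its own exact variance.

**Corollary 1.** *Let $\sigma_Z^2=\sup_{f^1,\dots,f^J\in\mathcal F}\operatorname{Var}\sum_j\omega_jS_j(f^j)$. Then $\sigma_Z\le\bar\sigma$, and for $\varepsilon\in(0,1)$ and $t>0$,*

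$$\mathbb P\Big(|Z-\mathbb EZ|>\varepsilon\,\mathbb EZ+\sqrt{2(1+\varepsilon)\sigma_Z^2t}+b_\varepsilon(JD)\,t\Big)\le2e^{-t}.$$

*Proof.* The first claim follows from the triangle and Cauchy–Schwarz inequalities. For the second, form the sample $X_{(j,n)}=X_n$, $n\in\mathcal C_j$, and join distinct indices $(j,n)$ and $(j',n')$ when $n'\in I_n$. Cover it by the sets $\{j\}\times\mathcal C_j$ with unit weights, and use the tuples $(\omega_jf^j_n)_{j,n}$. The supremum and its majorant for this sample both equal $Z$. Theorem 1 applies with $JD$ in place of $D$. □

### 4.3. Dependence on the Degree

The linear term in (1) involves only $W$. With the exact variance this is no longer possible.

**Proposition 2.** *For every $C>0$ there are $c,t>0$ with the following property. For all large $n$, some identically distributed sample with an $n$-regular bipartite dependency graph, and some one-element class, satisfy*

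$$\mathbb EZ=0\qquad\text{and}\qquad\mathbb P\big(S>C\sigma\sqrt t+cnt\big)>e^{-t}.$$

*Proof.* Let $\eta$ be uniform on $\{-1,1\}^n$. Put $\eta'=\eta$ if all coordinates of $\eta$ agree, and $\eta'=-\eta$ otherwise. Then $\eta'$ is also uniform, so $K_{n,n}$ is a dependency graph of $(\eta,\eta')$. With $k=2^n$, the sum of these $2n$ signs takes each of the values $\pm2n$ with probability $1/k$, and vanishes otherwise.

Let $S$ be the sum over $k$ independent copies, so that $\sigma^2=8n^2$. For $k\ge\max(m,4)$,

$$\mathbb P(S\ge2nm)\ge\binom km k^{-m}(1-2/k)^k\ge m^{-m}/16.$$

Set $t=3+m\log m$, choose the integer $m$ so that $C\sqrt{8t}<m$, and let $c=m/t$. □

Thus $b_\varepsilon(D)$ must be at least of order $D$. The proof of Theorem 1 gives a much larger value, because $A$ is exponential in $1/\delta$. Working at a single scale gives nearly the right order.

**Lemma 3.** *Let $\mathcal F$ be the union of $K$ sets $\mathcal F_c$, choose $f^c\in\mathcal F_c$, and put*

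$$m_c=\sum_j\omega_j\,\mathbb E\sup_{f\in\mathcal F_c}S_j(f),\qquad\rho_c=\sum_j\omega_j\sup_{f\in\mathcal F_c}\|S_j(f-f^c)\|_2.$$

*With probability at least $1-2Ke^{-t}$, for all $c$ and all $f\in\mathcal F_c$,*

$$S(f)\le\sigma(f)\sqrt{2t}+2m_c+4\rho_c\sqrt t+(b+12W)t.$$

*Proof.* Fix $c$. Let $R_j=\sup_{f\in\mathcal F_c}S_j(f-f^c)$, and let $v_j$ be the largest variance of these sums. Let $\Omega$ be any event of probability at least $e^{-t}$. Jensen's inequality and (3) give, for $0<s\le1/8$,

$$\mathbb E[R_j\mid\Omega]\le\mathbb ER_j+t/s+s(4\mathbb ER_j+v_j).$$

With $1/s=8+\sqrt{(4\mathbb ER_j+v_j)/t}$, the right side is at most $2\mathbb ER_j+2\sqrt{v_jt}+12t$. Summing over $j$ shows that the event

$$\sum_j\omega_jR_j>2m_c+2\rho_c\sqrt t+12Wt$$

must have probability less than $e^{-t}$. For $f\in\mathcal F_c$ we have $S(f)\le S(f^c)+\sum_j\omega_jR_j$ and $\sigma(f^c)\le\sigma(f)+\rho_c$. Apply Proposition 1 to $f^c$ and take a union bound. □

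**Theorem 2.** *Suppose that the $X_n$ have a common law $P$ and that $f_1=\dots=f_N$ for all $f\in\mathcal F$. For $\varepsilon\in(0,1)$ and $t>0$, with probability at least $1-15e^{-(1-\varepsilon)t}$, every $f\in\mathcal F$ satisfies*

$$S(f)\le\sigma(f)\sqrt{2t}+\frac{86}{\sqrt\varepsilon}\,\mathbb EZ+1250\,D\log(4D)\,t.$$

*Proof.* The claim is trivial for $t<2$. Otherwise let $h=\max(2,\varepsilon t)\le t$ and

$$r=\min_j\frac{21\,\mathbb E\sup_fS_j(f)+7h}{\sqrt{h|\mathcal C_j|}}.$$

Lemma 1, applied to a minimizing color, covers $\mathcal F$ by at most $e^h$ balls of $L^2(P)$-radius $r$. For these balls,

$$m_c\le\mathbb EZ,\qquad\rho_c\le r\sum_j\omega_j\sqrt{|\mathcal C_j|}\le\frac{21\,\mathbb EZ+7Wh}{\sqrt h}.$$

Hence $4\rho_c\sqrt t\le84\,\mathbb EZ/\sqrt\varepsilon+28Wt$. Apply Lemma 3, noting that $2e^{h-t}\le15e^{-(1-\varepsilon)t}$ and $b+40W\le1250D\log(4D)$. □

## 5. Induced Generalization Bounds for Bipartite Ranking

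Ralaivola & Amini (2015) suggest seeking fast rates like those of Clémençon et al. (2008). We obtain such rates while allowing the items themselves to be dependent.

Let $(T_i^+)_{i\le n_+}$ and $(T_k^-)_{k\le n_-}$, with $n_+\le n_-$, be two samples that are independent of each other. Suppose that each is identically distributed and has a dependency graph with degrees less than $\nu\le n_-$. Join two of the $N=n_+n_-$ pairs $X_{ik}=(T_i^+,T_k^-)$ when their first indices, or their second indices, are equal or adjacent. This is a dependency graph, and with an optimal cover we may take $D=2\nu n_-$.

For scoring functions $g$ in a countable class, let $\ell_g(X_{ik})=\mathbf 1\{g(T_i^+)<g(T_k^-)\}$. Assume that these losses have VC dimension at most $d_{\rm vc}\ge1$ and that $g^*$ minimizes the risk in the class. Write

$$\hat\Delta(g)=\frac1N\sum_{i,k}(\ell_g-\ell_{g^*})(X_{ik}),\qquad\Delta(g)=\mathbb E\hat\Delta(g).$$

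**Proposition 3.** *There is an absolute constant $C$ such that, for $t>0$ and $u=t+Cd_{\rm vc}\log(2N)$, with probability at least $1-e^{-t}$, every $g$ satisfies*

$$\Delta(g)\le\hat\Delta(g)+\sqrt{2u\operatorname{Var}\hat\Delta(g)}+\frac{C\nu\log(2N)\,u}{n_+}.$$

*Proof.* Use the admissible functions $\frac12(\Delta(g)-\ell_g+\ell_{g^*})$. By Haussler (1995), the losses are covered by $K\le e(d_{\rm vc}+1)(2eN)^{d_{\rm vc}}$ balls of $L^1$-radius $1/N$ with centers $\ell_{g^c}$. For these cells, $\rho_c\le W$.

Fix a cell and a color. Let $a$ be the expected supremum over the cell of the absolute Rademacher sum of $\ell_g-\ell_{g^c}$ on that color. Since $\ell_g-\ell_{g^c}=(1-2\ell_{g^c})|\ell_g-\ell_{g^c}|$, taking absolute values of these functions leaves $a$ unchanged. By symmetrization, the expected supremum of their sums of squares is at most $1+2a$.

Sauer's lemma and the maximal inequality for finitely many Rademacher sums now give $a\le\sqrt{2H(1+2a)}$, where $H=\log2+d_{\rm vc}\log(N+1)$. Thus $a\le4H+1$, and symmetrization gives $m_c\le W(4H+1)$. Apply Lemma 3 at level $u\ge t+\log(2K)$ and multiply by $2/N$. □

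Suppose that $\operatorname{Var}\hat\Delta(g)\le B\Delta(g)/n_++B^2/n_+^2$ for all $g$. An empirical risk minimizer $\hat g$ has $\hat\Delta(\hat g)\le0$, so on the same event

$$\Delta(\hat g)\le C'\big(B+\nu\log(2N)\big)\frac u{n_+}$$

for an absolute constant $C'$. For independent items and $B\ge1$, the hypothesis holds when the variances of the two Hoeffding projections of $\ell_g-\ell_{g^*}$ sum to at most $B\Delta(g)$. This is the two-sample form of the condition of Clémençon et al. (2008). Bound (1) sees only the variance of the whole kernel, so it cannot use this condition.

## 6. Conclusion

The chromatic variance in Talagrand's inequality for graph-dependent variables can be replaced by the exact variance, with a factor $1+\varepsilon$ on the two leading terms. The linear term necessarily grows with the degree, so (1) remains preferable when that term dominates. We have not determined the best order of $b_\varepsilon(D)$, nor whether the logarithm in Theorem 2 is needed.

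## A. Technical Results

### A.1. Proof of Proposition 1

Write $Y_n=f_n(X_n)$, $Y=\sum_nY_n$ and $v=\mathbb EY^2$, and let $\kappa_r$ be the $r$-th cumulant of $Y$. It suffices to prove

$$|\kappa_r|/r!\le\tfrac v2\,b^{r-2},\qquad r\ge3. \tag{21}$$

Summing the cumulant series then gives the first claim. The second is the usual sub-gamma tail bound (Boucheron et al., 2013, Section 2.4).

For $\mathbf n\in[N]^k$, let $H_{\mathbf n}$ be the graph on $[k]$ that joins $i$ and $i'$ when $n_i$ and $n_{i'}$ are equal or adjacent. Féray et al. (2016, Chapter 9) bound joint cumulants by

$$|\kappa(Y_{n_1},\dots,Y_{n_k})|\le2^{k-1}\,\mathrm{ST}(H_{\mathbf n}), \tag{22}$$

where $\mathrm{ST}$ counts spanning trees.

*Step 1: a packing inequality.* For $T\subseteq[N]$, let $e(T)$ be the supremum of $|\mathbb E[Y^2g]|+(\mathbb E[Yg])^2$ over centered functions $g$ of $(X_n)_{n\in T}$ with $|g|\le1$. We claim that sets $T_1,\dots,T_m$ at mutual distance at least $4$ satisfy

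$$\sum_ie(T_i)\le v. \tag{23}$$

Choose such functions $g_i$, with signs for which $\mathbb E[Y^2g_i]\le0$. They are independent, so $\prod_i(1+g_i)$ is a probability density.

The expectation $\mathbb E[Y_nY_{n'}\prod_{i\in A}g_i]$ vanishes unless every $T_i$, $i\in A$, is within distance $1$ of $n$ or $n'$. It therefore vanishes if $|A|\ge3$. If $|A|=2$, the two clusters are nonadjacent and the expectation factorizes. Thus $\mathbb E[Y^2g_ig_{i'}]=2\,\mathbb E[Yg_i]\,\mathbb E[Yg_{i'}]$ for $i\ne i'$. Similarly, $\mathbb E[Y\prod_{i\in A}g_i]=0$ if $|A|\ge2$.

The variance of $Y$ under the new density is consequently

$$v-\sum_i|\mathbb E[Y^2g_i]|-\sum_i(\mathbb E[Yg_i])^2.$$

It is nonnegative, which proves (23).

*Step 2: a first cumulant bound.* Fix $k\ge1$ and $\mathbf n\in[N]^k$, with range $T_{\mathbf n}$. Let $\phi(\mathbf n)$ be the number of forests, meaning acyclic edge sets, in $H_{\mathbf n}$. Put

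$$h_z=\frac{e^{\sum_iz_iY_{n_i}}}{\mathbb Ee^{\sum_iz_iY_{n_i}}},\qquad h_A=\Big(\prod_{i\in A}\partial_{z_i}\Big)h_z\Big|_{z=0}.$$

For nonempty $A\subseteq[k]$, the variable $h_A$ is centered. It is a sum over partitions of $A$ of products, in which a singleton $\{i\}$ contributes $Y_{n_i}$ and a larger block contributes minus its joint cumulant. By (22), $|h_A|\le\sum_E2^{|E|}$, where $E$ ranges over the forests inside $A$.

Differentiating the variance of $Y$ under the density $h_z$ gives

$$\kappa(Y,Y,Y_{n_1},\dots,Y_{n_k})=\mathbb E[Y^2h_{[k]}]-\sum_{\emptyset\ne A\subsetneq[k]}\mathbb E[Yh_A]\,\mathbb E[Yh_{[k]\setminus A}].$$

A forest $E$ on $[k]$ has $k-|E|$ components, so exactly $2^{k-|E|}-2$ of these sets $A$ are unions of its components. Therefore

$$|\kappa(Y,Y,Y_{n_1},\dots,Y_{n_k})|\le2^k\phi(\mathbf n)\,e(T_{\mathbf n}).$$

By (22), this cumulant vanishes unless $H_{(\mathbf n,n',n'')}$ is connected for some $n',n''$. Call such tuples *linked*.

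For a linked tuple, every forest of $H_{\mathbf n}$ extends to a spanning tree of $H_{(\mathbf n,n',n'')}$, and each tree contains at most $2^{k-1}$ such forests. There are $(k+2)^k$ labeled trees on $k+2$ vertices. Once one entry of $(\mathbf n,n',n'')$ is fixed, each tree is compatible with at most $D^{k+1}$ choices of the other entries. Hence the linked tuples containing a given vertex have total $\phi$-weight at most

$$w=k\,2^{k-1}(k+2)^kD^{k+1}.$$

Select a linked tuple with the largest $e(T_{\mathbf n})$, discard all tuples within distance $3$ of it (itself included), and repeat. Each round discards weight at most $kD^3w$, and the selected ranges satisfy (23). Thus $|\kappa_{k+2}|\le2^kkD^3wv$. Since $k^2(k+2)^k\le e^{k+2}(k+2)!$, we obtain

$$|\kappa_r|/r!\le\tfrac v2\,KB^{r-2}\quad(r\ge2),\qquad K=e^2D^4,\quad B=4eD. \tag{24}$$

*Step 3: removing $K$.* We use the reflection idea of Michelen & Sahasrabudhe (2019). Divide $Y$ by $2B$, so that (24) holds with $B=1/2$. The series $\Lambda(z)=\sum_{r\ge2}\kappa_rz^r/r!$ then satisfies $|\Lambda'|\le3Kv$ on the unit disc. Its real part $U(x,y)=\log|\mathbb Ee^{(x+iy)Y}|$ is harmonic there, and $U(x,y)\le U(x,0)$.

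Let $0<\eta\le\eta_0=\pi/(16\log(24K))<1/4$. On $[-\frac12,\frac12]\times[0,\eta]$, consider the harmonic function

$$U(x,y)-U(x,2\eta-y)+6Kv\eta\,\frac{\cosh(\pi x/2\eta)}{\cosh(\pi/4\eta)}\cos\frac{\pi y}{2\eta}.$$

It is nonnegative on the bottom edge and zero on the top edge. It is nonnegative on the sides because $|\Lambda'|\le3Kv$ and $\eta\cos(\pi y/2\eta)\ge\eta-y$. By the maximum principle it is nonnegative throughout, so its $y$-derivative on the top edge is nonpositive.

Since $\partial_yU=-\operatorname{Im}\Lambda'$, we get, for $|x|\le1/4$ and $a=\pi/(8\eta)$,

$$\operatorname{Im}\Lambda'(x+i\eta)\ge-3\pi Kve^{-a}\ge-v\eta.$$

The last inequality uses $24Kae^{-a}\le24Ke^{-a/2}\le1$.

It follows that $\Psi(z)=\Lambda'(z)+vz=\sum_{k\ge1}\Psi_kz^k$ has nonnegative imaginary part on the upper half of the circle $|z|=\eta_0$. We conclude with Rogosinski's coefficient argument. The relations

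$$\Psi_k\eta_0^k=\frac2\pi\int_0^\pi\operatorname{Im}\Psi(\eta_0e^{i\theta})\sin(k\theta)\,d\theta,\qquad|\sin k\theta|\le k\sin\theta,$$

give $|\Psi_k|\le k\Psi_1\eta_0^{1-k}$. Here $\Psi_1=2v$ and $\Psi_{r-1}=\kappa_r/(r-1)!$ for $r\ge3$. Hence

$$\frac{|\kappa_r|}{r!}\le\frac v2\cdot\frac{4(r-1)}r\,\eta_0^{2-r}\le\frac v2\Big(\frac8{3\eta_0}\Big)^{r-2}.$$

Undoing the scaling proves (21), because $16B/(3\eta_0)\le28B\log(24K)\le b$. □

### A.2. Proof of Lemma 1

We may assume that $\mathcal F$ is finite. For $0<\gamma\le1/2$, put $L_f=\prod_n(1+\gamma f_n(X_n))$. We first show that

$$\log\mathbb E\max_fL_f\le3\gamma M. \tag{25}$$

This is a discrete analogue of McMullen's inequality for the Wills functional (see Vitale, 1996). The induction below follows the pattern of Maurey (1991).

Fix $n$ and real numbers $\psi(f)$, and write $f_n$ for $f_n(X_n)$. We claim that

$$\log\mathbb E\max_fe^{\psi(f)}(1+\gamma f_n)\le\mathbb E\max_f\big(\psi(f)+3\gamma f_n\big). \tag{26}$$

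Normalize so that $\max\psi=\psi(g)=0$. Suppose that $x=e^{\psi(f)}(1+\gamma f_n)$ exceeds $y=1+\gamma g_n$. Then $f_n>g_n$, and

$$x-y\le x\log(x/y)\le\tfrac32\big(\psi(f)+2\gamma(f_n-g_n)\big)\le\psi(f)+3\gamma(f_n-g_n).$$

The right side vanishes at $f=g$. Hence, pointwise,

$$\max_fe^{\psi(f)}(1+\gamma f_n)\le1-2\gamma g_n+\max_f\big(\psi(f)+3\gamma f_n\big).$$

Taking expectations proves (26).

Now define

$$\alpha_k=\mathbb E_{X_{>k}}\log\mathbb E_{X_{\le k}}\max_f\ \prod_{n\le k}(1+\gamma f_n)\prod_{n>k}e^{3\gamma f_n}.$$

Apply (26) to $X_k$. Then move the expectation over $X_k$ outside the logarithm, using the convexity of $H\mapsto\log\mathbb E_{X_{<k}}e^H$. This gives $\alpha_k\le\alpha_{k-1}$, and $\alpha_N\le\alpha_0$ implies (25).

Let $r=(21M+7h)/\sqrt h$ and $\gamma=\sqrt{12h}/r<1/2$. Suppose that $K>e^h$ elements of $\mathcal F$ are at mutual distance greater than $r$. For two of them,

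$$\mathbb E\sqrt{(1+\gamma f_n)(1+\gamma g_n)}=1-\tfrac12\,\mathbb E\big(\sqrt{1+\gamma f_n}-\sqrt{1+\gamma g_n}\big)^2\le1-\tfrac{\gamma^2}{12}\,\mathbb E(f_n-g_n)^2.$$

Therefore $\mathbb E\sqrt{L_fL_g}\le e^{-h}$. Summing over the $K$ elements and using Cauchy–Schwarz and (25),

$$K^2=\Big(\mathbb E\sum_fL_f\Big)^2\le\mathbb E\max_fL_f\cdot\mathbb E\Big(\sum_f\sqrt{L_f}\Big)^2\le e^{3\gamma M}\cdot2K^2e^{-h}.$$

Thus $h-\log2\le3\gamma M\le h/2$, which is impossible for $h\ge2$. A maximal separated subset is then the required net. □
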